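\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{obs}[thm]{Observation}

\newcommand{\tb}{\mathrm{TB}}
\newcommand{\nz}{\mathbb N_0}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\mathbb D}
\newcommand{\M}{\mathcal M}
\newcommand{\Inv}{\mathcal U}
\newcommand{\cg}[2]{\left\{#1\mid #2\right\}}
\newcommand{\nil}{\varnothing}
\renewcommand{\bar}{\overline}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Conway's group in bidding combinatorial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kant, Larsson, Rai and Upasany extended alternating normal play to discrete bidding games. They showed that a positive total budget destroys the group structure, and they expected numbers to be the only invertible games. We prove that, for every positive total budget, Conway's entire group of short games survives. It is a direct factor of the monoid of bidding games and, by a second embedding, a partially ordered subgroup of the invertible games. The first invertible games that are not equal to numbers have birthday logarithmic in the budget. We also prove their conjecture that every inverse is a conjugate, and we disprove, for every positive total budget, their conjecture that $0$ is the only idempotent. The main tool is an inequality that composes bidding strategies.
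\end{abstract}

\maketitle

\section{Introduction}

In \cite{KLRU}, Kant, Larsson, Rai and Upasany let a discrete Richman auction \cite{DP,LLPU} decide who moves in a normal play game. This gives one theory for each total budget $\tb$, and $\tb=0$ is the alternating theory of \cite{BCG,C,S}; see \cite{KL} for a survey. In \cite{KLRU2} they study how much of the classical algebra remains when $\tb>0$. They prove that numbers are invertible and that $*=\cg00$ is not. They close by expressing the belief that every invertible game is a number, and by conjecturing that every inverse is a conjugate and that $0$ is the only idempotent.

If only numbers were invertible, then bidding play would have no group of infinitesimals, nimbers or switches. We show that it has all of them, once their forms are chosen correctly. For every $\tb>0$ we prove the following.
\begin{itemize}
\item Conway's group of short games is a direct factor of the bidding monoid. By a different map, it also embeds in the invertible games as a partially ordered group (Theorem~\ref{thm:main}).
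\item The inverse of an invertible game is its conjugate (Theorem~\ref{thm:conj}).
\item The least birthday of an invertible form that is not equal to a number lies between $\frac12\log_2(\tb+1)$ and $2\lceil\log_2(\tb+1)\rceil$ (Corollary~\ref{cor:birthday}).
\item There is a game $S<0$ with $S+S=S$ (Theorem~\ref{thm:idem}).
\end{itemize}

These questions have been studied under other conventions. Davies and Yadav \cite{DY} prove that inverses are conjugates in every mis\`ere universe. Their proof rests on simplest forms, whereas ours uses no reduction theory. In affine normal play, where a move may end the game outright, the invertible games are the classical ones and there are nonzero idempotents \cite{LNS}. Johnson \cite{J2} relates the invertible well-tempered scoring games to Conway's group. We borrow three ideas: threshold budgets from Develin and Payne \cite{DP}, composition of strategies from Joyal \cite{Joy}, and a tax on every move from cooling and overheating \cite{BCG}. We also use Norton multiplication and a theorem of Moews \cite{Moews}.

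Here are the rules, and the facts that we need from \cite{KLRU}. A \emph{game form} $G$ consists of a finite set of Left options $G^L$ and a finite set of Right options $G^R$, which are forms constructed earlier. The form without options is $0$. The \emph{birthday} of a form is the height of its game tree. Its \emph{followers} are the forms in that tree, and all of them except $G$ itself are \emph{proper}.

Fix $\tb\in\nz=\{0,1,2,\ldots\}$. In the positions $(G,p)$ and $(G,\hat p)$, Left has $p$ dollars and Right has $\tb-p$. The tie-breaking marker belongs to Right in the first position and to Left in the second. Before every move, each player bids an integer within their budget, and the holder of the marker may include it in the bid. The higher bid wins, and the holder of the marker wins a tie. The winner pays the winning bid to the opponent and must move. The marker changes hands exactly when its holder wins a tie or wins with a bid that includes it. A player who must move and has no option loses.

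\begin{thm}[First Fundamental Theorem, \cite{KLRU}]\label{thm:pure}
Every position has a subgame perfect equilibrium in pure strategies.
\end{thm}

Thus Left wins a position if and only if one of her bids wins against all of Right's bids. We write $o(G,p)$ and $o(G,\hat p)$ for the winner, with $\mathrm L>\mathrm R$.

\begin{lem}[Monotonicity and Marker Worth, \cite{KLRU}]\label{lem:mmw}
Consider a form $G$ and $0\le p<\tb$. Then
$o(G,p)\le o(G,p+1)$, $o(G,\hat p)\le o(G,\widehat{p+1})$ and $o(G,\hat p)\le o(G,p+1)$.
\end{lem}

Section~\ref{sec:thresholds} turns the auction into a recursion. Section~\ref{sec:comp} proves the composition inequality and identifies the inverses. Section~\ref{sec:coupon} constructs invertible games that are not numbers, and Section~\ref{sec:main} builds Conway's group from them. Sections~\ref{sec:small} and~\ref{sec:idem} treat small birthdays and idempotents, and Section~\ref{sec:open} lists open problems.

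\section{Sum, partial order and thresholds}\label{sec:thresholds}

The disjunctive sum and the conjugate are given by
\[
G+H=\cg{G^L+H,\,G+H^L}{G^R+H,\,G+H^R},\qquad \bar G=\cg{\bar{G^R}}{\bar{G^L}}.
\]
The integer forms are $n=\cg{n-1}{\nil}$ and $-n=\bar n$, for $n\ge1$, and $G-n$ means $G+\bar n$. We write $G\ge H$ if, for every form $X$, Left wins $G+X$ from every distribution of money and marker from which she wins $H+X$. This relation is transitive, preserved by addition and reversed by conjugation. We write $G=H$ if $G\ge H$ and $H\ge G$. The equivalence classes form a commutative monoid $\M$, and $\Inv$ denotes its group of invertible elements.

From now on we fix $\tb>0$ and put
\[
K=\tb+1\ge2.
\]
The relations of alternating play are written $\ge_0$, $>_0$ and $=_0$. The forms modulo $=_0$ constitute \emph{Conway's group} $\G$. For standard facts on $\G$ we refer to \cite{S}.

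\begin{defi}[Thresholds]
Let $t(G)$ be the least $p$ such that Left wins $(G,p)$, and let $\hat t(G)$ be the least $p$ such that she wins $(G,\hat p)$. If there is no such $p$, the threshold is $K$. Put
\[
a(G)=\min_{G^L}t(G^L),\qquad b(G)=\max_{G^R}\hat t(G^R),
\]
where an empty minimum is $K$ and an empty maximum is $0$.
\end{defi}

By Lemma~\ref{lem:mmw}, Left wins exactly when her budget reaches the threshold, and $t(G)\le\hat t(G)+1$. Hence $G\ge H$ if and only if $t(G+X)\le t(H+X)$ and $\hat t(G+X)\le\hat t(H+X)$ for all $X$. The next lemma is the analogue, for the present rules, of the recursion in \cite{DP}.

\begin{lem}[Threshold Recursion]\label{lem:rec}
Consider a form $G$, with $a=a(G)$ and $b=b(G)$. Then
\[
\hat t(G)=\max\Big\{a,\Big\lfloor\frac{a+b}2\Big\rfloor\Big\},\qquad
t(G)=\min\Big\{b,\Big\lceil\frac{a+b}2\Big\rceil\Big\}.
\]
\end{lem}
\begin{proof}
\textbf{Case 1:} the position is $(G,\hat p)$. Suppose that Left bids $\ell$ and includes the marker. Since Right may bid $0$, she needs $a\le p-\ell$. She survives all higher bids if and only if $b\le p+\ell+1$. (If Right cannot afford a higher bid, this inequality holds because $b\le K$.)

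She gains nothing from a winning bid $\ell$ that leaves out the marker. If Right can tie it, then $a\le p-\ell$, and the same bid wins with the marker. If he cannot, then some $G^L$ has $\hat t(G^L)\le p-\ell$. In that case $t(G^L)\le p-\ell+1$, and the bid $\ell-1$ wins with the marker. So Left wins if and only if $a\le p$ and $a+b\le2p+1$.

\smallskip\noindent
\textbf{Case 2:} the position is $(G,p)$. Suppose that Left bids $\ell$. She survives all auctions in which Right wins and gives up the marker if and only if $b\le p+\ell$. Again this is automatic if he cannot afford $\ell$. The same inequality covers a bid $r>\ell$ with which he keeps the marker, since then $t(G^R)\le b+1\le p+r$. Right can make her move if and only if $\ell>0$, and then she needs $a\le p-\ell$. So she wins if and only if $b\le p$ or $a+b\le2p$.
\end{proof}

In particular $t(0)=0$ and $\hat t(0)=K$. We will use the following consequences often. The first four come from the recursion, and the last from exchanging the players.
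\begin{enumerate}[(T1)]
\item $a(G)\le\hat t(G)$ and $t(G)\le b(G)$. Moreover, $t(G)=0$ if and only if $b(G)=0$, and $\hat t(G)=0$ if and only if $a(G)=0$ and $b(G)\le1$.
\item If $a(G)\le j$ and $b(G)\le j+1$, then $\hat t(G)\le j$.
\item If $a(G)\le a(H)+j$ and $b(G)\le b(H)+j$, then $t(G)\le t(H)+j$ and $\hat t(G)\le\hat t(H)+j$.
\item $\hat t(\cg G\nil)=t(G)$ and $t(\cg\nil G)=\hat t(G)$.
\item $t(\bar G)=K-\hat t(G)$.
\end{enumerate}

\begin{lem}[Option Test]\label{lem:option}
Suppose that, for every form $X$,
\begin{enumerate}[(i)]
\item $a(G+X)\le t(H^L+X)$ for every $H^L$, and
\item $\hat t(G^R+X)\le b(H+X)$ for every $G^R$.
\end{enumerate}
Then $G\ge H$.
\end{lem}
\begin{proof}
We compare the thresholds of $G+X$ and $H+X$ by induction on $X$. The hypotheses cover the moves in $G$ and $H$, and induction covers the moves in $X$. Hence $a(G+X)\le a(H+X)$ and $b(G+X)\le b(H+X)$. Apply (T3).
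\end{proof}

Condition (i) holds for $H^L$ if some $G^L\ge H^L$, and (ii) holds for $G^R$ if some $H^R\le G^R$. In particular, replacing options by equal games does not change a game.

\section{Composition and conjugates}\label{sec:comp}

In alternating play, strategies for $X+Y$ and $\bar Y+Z$ combine into a strategy for $X+Z$: Left copies the moves in $Y$ and $\bar Y$ from one game to the other \cite{Joy}. In bidding play she must also divide her money, and rounding interferes with that. The following inequalities hold despite the rounding. Note that in (iii) one of the two games is charged $b$ rather than its threshold.

\begin{thm}[Composition]\label{thm:comp}
Consider forms $X,Y,Z$, and put $P=X+Y$ and $Q=\bar Y+Z$. Then
\begin{enumerate}[(i)]
\item $b(X+Z)\le b(P)+b(Q)$;
\item $a(X+Z)\le a(P)+b(Q)$;
\item $t(X+Z)\le t(P)+b(Q)$ and $\hat t(X+Z)\le\hat t(P)+b(Q)$;
\item $a(X+Z)\le t(P)+\hat t(Q)$.
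\end{enumerate}
The same inequalities hold with $P$ and $Q$ exchanged.
\end{thm}
\begin{proof}
We prove all statements together, by induction on the sum of the three birthdays. Replacing $(X,Y,Z)$ by $(Z,\bar Y,X)$ exchanges $P$ and $Q$, so each item, once proved, is available in both versions.

(i) By (iii) for $(X^R,Y,Z)$,
\[
\hat t(X^R+Z)\le\hat t(X^R+Y)+b(Q)\le b(P)+b(Q).
\]
The options $X+Z^R$ are symmetric.

(ii) If $P$ has no Left option, then $a(P)=K$ and there is nothing to prove. If $a(P)=t(X^L+Y)$, then (iii) for $(X^L,Y,Z)$ gives
\[
a(X+Z)\le t(X^L+Z)\le a(P)+b(Q).
\]
If $a(P)=t(X+Y^L)$, then (iv) for $(X,Y^L,Z)$ gives
\[
a(X+Z)\le t(X+Y^L)+\hat t\big(\bar{Y^L}+Z\big)\le a(P)+b(Q),
\]
because $\bar{Y^L}+Z$ is a Right option of $Q$.

(iii) This follows from (i), (ii) and (T3).

(iv) If $t(P)=b(P)$, then the exchanged version of (ii) gives $a(X+Z)\le b(P)+a(Q)\le t(P)+\hat t(Q)$. Otherwise $a(P)+b(P)\le2t(P)$, by Lemma~\ref{lem:rec}. That lemma also gives $a(Q)+b(Q)\le2\hat t(Q)+1$. Adding the two versions of (ii), we get
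\[
2a(X+Z)\le 2t(P)+2\hat t(Q)+1.
\]
The claim follows, since all terms are integers.
\end{proof}

\begin{cor}\label{cor:tests}
Consider forms $G,X,Y,Z$.
\begin{enumerate}[(i)]
\item $G\ge0$ if and only if $t(G)=0$, and $G\le0$ if and only if $\hat t(G)=K$.
\item If $X+\bar Y\ge0$, then $X\ge Y$.
\item If $X+\bar Y\ge0$ and $Y+\bar Z\ge0$, then $X+\bar Z\ge0$.
\end{enumerate}
\end{cor}
\begin{proof}
Suppose that $t(X+\bar Y)=0$, so that $b(X+\bar Y)=0$. For any form $W$, the exchanged version of Theorem~\ref{thm:comp}(iii) for $(X,\bar Y,W)$ gives $t(X+W)\le t(Y+W)$ and $\hat t(X+W)\le\hat t(Y+W)$. Hence $X\ge Y$.

With $Y=0$, this shows that $t(G)=0$ implies $G\ge0$. Conversely, $G\ge0$ implies $t(G)\le t(0)=0$. With (T5) we get (i), and then (ii) follows from the first paragraph. Item (iii) follows from (i), (T1) and Theorem~\ref{thm:comp}(i).
\end{proof}

Item (i) is the main theorem of \cite{KLRU2} without its hypothesis of an optimal $0$-bid strategy. By (T1), it says that $G\ge0$ if and only if $\hat t(G^R)=0$ for every $G^R$. Equivalently,
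\begin{equation}\label{eq:test}
G\ge0\iff
\begin{cases}
\text{every $G^R$ has a Left option $G^{RL}\ge0$, and}\\
\text{every $G^{RR}$ satisfies $\hat t(G^{RR})\le1$.}
\end{cases}
\end{equation}
The first line is the test of alternating play. The second line says that Left survives if Right pays one dollar for a second consecutive move. Forms without Right options are therefore $\ge0$, and forms without Left options are $\le0$. By induction, the first line also gives
\begin{equation}\label{eq:alt}
G\ge0\implies G\ge_00.
\end{equation}

\begin{thm}[Inverses are Conjugates]\label{thm:conj}
If $G+H=0$, then $H=\bar G$. Moreover, $G$ is invertible if and only if Left wins $(G+\bar G,0)$.
\end{thm}
\begin{proof}
By Corollary~\ref{cor:tests}(ii), $H+G\ge0$ gives $H\ge\bar G$. Conjugating $G+H\le0$ gives $\bar G+\bar H\ge0$, and so $\bar G\ge H$. For the second statement, Left wins $(G+\bar G,0)$ if and only if $G+\bar G\ge0$. This form is its own conjugate, so it is $\ge0$ only if it equals $0$.
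\end{proof}

In \cite{KLRU2}, a form $G$ is a \emph{number} if its options are numbers and $G^L<G<G^R$ for all options. Call a form a \emph{classical number} if each follower $F$ satisfies $F^L<_0F^R$ for all its options. Classical numbers are closed under sums and conjugates. Each of them satisfies $x^L<_0x<_0x^R$ and equals a dyadic rational in alternating play. The next lemma confirms the Number Simplicity conjecture of \cite{KLRU2}.

\begin{lem}[Numbers]\label{lem:numbers}
The numbers are the classical numbers. They are invertible, and for numbers $x,y$ we have $x\ge y$ if and only if $x\ge_0y$. In particular, each number equals a dyadic rational.
\end{lem}
\begin{proof}
Let $x$ be a classical number. We claim that $x\ge_00$ implies $b(x)=0$, and that $x>_00$ also implies $a(x)=0$. Indeed, if $x\ge_00$ then every $x^R>_00$, and if $x>_00$ then some $x^L\ge_00$, so induction applies. With \eqref{eq:alt}, we see that $x\ge0$ if and only if $x\ge_00$. Applying this to $x+\bar x$ gives invertibility, and applying it to $x+\bar y$ shows that the two orders agree on classical numbers. The two definitions of number now agree by induction.
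\end{proof}

\begin{lem}\label{lem:bound}
If $G$ has birthday at most $n$, then $G\ge-n$.
\end{lem}
\begin{proof}
We show $G+n\ge0$ by induction on $n$, the case $n=0$ being trivial. A Right option $G^R+n$ satisfies $G^R+n\ge G^R+(n-1)\ge0$, and the middle term is one of its Left options. Hence $a(G^R+n)=b(G^R+n)=0$, and $\hat t(G^R+n)=0$.
\end{proof}

\section{A case study: invertible games that are not numbers}\label{sec:coupon}

Suppose that Left may threaten to gain $n$ free moves, that Right can parry the threat, and that she may then repeat it a fixed number of times. In alternating play this is worth nothing. In bidding play Right must win an auction for each parry, so each repetition can double Left's money. After about $\log_2K$ repetitions, one dollar is as good as the whole budget.

\begin{defi}[Coupons]
Consider $n\in\nz$, and let $k=\lceil\log_2K\rceil$. Put
\[
C_0=0,\qquad D_j=\cg n{C_j},\qquad C_{j+1}=\cg{D_j}\nil .
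\]
The \emph{coupon} of size $n$ is $\Omega_n=C_k$.
\end{defi}

For example, if $\tb=1$ then $\Omega_0=\cg*\nil$.

\begin{thm}[Coupons are Invertible]\label{thm:coupon}
Consider $n\in\nz$.
\begin{enumerate}[(i)]
\item If $Z\ge-n$, then $\hat t(\Omega_n+Z)\le1$.
\item $\Omega_n$ is invertible.
\item $\Omega_n>0$ and $\Omega_n=_00$. In particular, $\Omega_n$ is not equal to a number.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $c_j=\lceil K/2^j\rceil$. We show by induction on $j$ that $\hat t(C_j-i)\le c_j$ for $0\le i\le n$. This is trivial for $j=0$. Assume that it holds for $j$.

The Left option $n-i\ge0$ gives $a(D_j-i)=0$. The Right options of $D_j-i$ are $C_j-i$ and, if $i>0$, $D_j-(i-1)$. Induction on $i$ and (T2) therefore give $b(D_j-i)\le c_j$. Hence
\[
a(C_{j+1}-i)\le t(D_j-i)\le\lceil c_j/2\rceil=c_{j+1}.
\]
The only Right option of $C_{j+1}-i$, if there is one, is $C_{j+1}-(i-1)$. Another induction on $i$, with (T2), gives $\hat t(C_{j+1}-i)\le c_{j+1}$.

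Since $c_k=1$, we obtain $\hat t(\Omega_n+Z)\le\hat t(\Omega_n-n)\le1$.

(ii) We show by induction that $\Omega_n+\bar{C_j}\ge0$ for all $j$. For $j=0$ there is no Right option. The only Right option of $\Omega_n+\bar{C_{j+1}}$ is $\Omega_n+\cg{\bar{C_j}}{-n}$. It has the Left option $\Omega_n+\bar{C_j}\ge0$. Its only Right option is $\Omega_n-n$, and $\hat t(\Omega_n-n)\le1$. So \eqref{eq:test} applies. Now take $j=k$ and use Theorem~\ref{thm:conj}.

(iii) We have $\Omega_n\ge0$, and $\hat t(\Omega_n)\le1<K$ by (i). So $\Omega_n>0$. In alternating play, Right cannot move in $C_{j+1}$, and he answers Left's only move by moving to $C_j$. Hence every $C_j=_00$. If $\Omega_n=x$ for a number $x$, then $\Omega_n+\bar x=0$, and \eqref{eq:alt} and its conjugate give $x=_00$. Then $x=0$ by Lemma~\ref{lem:numbers}, a contradiction.
\end{proof}

\begin{obs}
The Number Avoidance/Translation conjecture of \cite{KLRU2} fails for every $\tb>0$. It predicts that $\Omega_0-1$ equals a form without Right options, but $\Omega_0-1\not\ge0$ by \eqref{eq:alt}.

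Note also that Left loses $(\Omega_0,\hat0)$, since her only option is not $\ge_00$. This corrects the statement in \cite[Section~6]{KLRU2} that Left wins a positive game from every budget partition. The proof given there applies an additivity lemma without its $0$-bid hypothesis. None of our proofs depends on that statement.
\end{obs}

Coupons also show that the bidding value of a game determines its alternating value.

\begin{prop}\label{prop:pi}
If $G\ge H$, then $G\ge_0H$.
\end{prop}
\begin{proof}
We claim that $Z+\Omega_n\ge0$ whenever $Z\ge_00$ and $Z$ has birthday at most $n$. Each $Z^R$ has a Left option $Z^{RL}\ge_00$, and $Z^{RL}+\Omega_n\ge0$ by induction on $Z$. Each $Z^{RR}$ satisfies $\hat t(Z^{RR}+\Omega_n)\le1$, by Lemma~\ref{lem:bound} and Theorem~\ref{thm:coupon}(i). Since $\Omega_n$ has no Right option, \eqref{eq:test} proves the claim.

For large $n$ we get $G+\bar H+\Omega_n\ge H+\bar H+\Omega_n\ge0$. Now use \eqref{eq:alt} and $\Omega_n=_00$.
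\end{proof}

Thus sending each form to its alternating value defines an order-preserving homomorphism $\pi\colon\M\to\G$. Let $\mathcal Z=\pi^{-1}(0)$. This is the monoid of bidding games that the second player wins in alternating play.

\section{The main theorem}\label{sec:main}

\begin{thm}[Main Theorem]\label{thm:main}
Consider any total budget $\tb>0$.
\begin{enumerate}[(i)]
\item There is a group homomorphism $\sigma\colon\G\to\Inv$ such that $\pi\sigma$ is the identity. Every bidding game equals $\sigma(g)+Z$ for a unique $g\in\G$ and a unique $Z\in\mathcal Z$. Thus $\M\cong\G\times\mathcal Z$ as monoids.
\item There is a group homomorphism $\iota\colon\G\to\Inv$ such that $\iota(g)\ge\iota(h)$ if and only if $g\ge_0h$.
\end{enumerate}
\end{thm}

By \eqref{eq:test}, an alternating strategy can fail only when Right moves twice in a row. We therefore make each move hand a coupon to the opponent. If the players alternate, the coupons cancel. If Right moves twice, Left holds a coupon, and it saves her provided that his two moves did not gain too much. This leads to the following condition.

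\begin{defi}[Tame Forms]
Consider an integer $m\ge1$. A form is \emph{$m$-tame} if each follower $F$ satisfies $F^L\le_0F+m$ and $F^R\ge_0F-m$ for all its options. Let $\G_m\subseteq\G$ be the set of values of the $m$-tame forms.
\end{defi}

The $m$-tame forms are closed under followers, sums and conjugates, and every form is $m$-tame for some $m$. So $\G_1\subseteq\G_2\subseteq\cdots$ are subgroups with union $\G$. For fixed $m$, put $\Omega=\Omega_{2m}$, and define the \emph{taxed form} of $G$ recursively by
\[
\tau(G)=\cg{\tau(G^L)+\bar\Omega}{\tau(G^R)+\Omega}.
\]

\begin{thm}[Lifting]\label{thm:lift}
For each $m\ge1$, applying $\tau$ to $m$-tame forms defines a group homomorphism $\sigma_m\colon\G_m\to\Inv$. It satisfies $\pi\sigma_m(g)=g$, and $\sigma_m(g)\ge\sigma_m(h)$ if and only if $g\ge_0h$.
\end{thm}
\begin{proof}
For all forms $G$ and $H$,
\begin{equation}\label{eq:tau}
\tau(G)=_0G,\qquad \tau(\bar G)=\bar{\tau(G)},\qquad \tau(G+H)=\tau(G)+\tau(H).
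\end{equation}
Each follows by induction. The first uses $\Omega=_00$, and the second is an identity of forms. In the third, the options of the two sides are pairwise equal, so Lemma~\ref{lem:option} applies.

We claim that, if $Z$ is $m$-tame and $i\in\nz$, then
\begin{equation}\label{eq:lift}
Z+i\ge_00\implies\tau(Z)+i\ge0.
\end{equation}
We use induction on $Z$, for all $i$ at once, and verify \eqref{eq:test}. A Right option of $\tau(Z)+i$ has the form $W=\tau(Z^R)+\Omega+i$. In alternating play, Left has a winning move in $Z^R+i$. If it is to $Z^{RL}+i$, then $W$ has the Left option
\[
\tau(Z^{RL})+\bar\Omega+\Omega+i=\tau(Z^{RL})+i\ge0.
\]
If it is to $Z^R+(i-1)$, then $W$ has the Left option $\tau(Z^R)+\Omega+(i-1)\ge\Omega\ge0$.

A Right option of $W$ has the form $W^R=\tau(Z^{RR})+\Omega+\Omega+i$. Tameness gives $Z^{RR}+(i+2m)\ge_0Z+i\ge_00$. By induction $\tau(Z^{RR})+(i+2m)\ge0$, and so $\tau(Z^{RR})+\Omega+i\ge-2m$. Theorem~\ref{thm:coupon}(i) gives $\hat t(W^R)\le1$. This proves \eqref{eq:lift}.

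Now let $G$ and $H$ be $m$-tame, with $G\ge_0H$. By \eqref{eq:tau} and \eqref{eq:lift},
\[
\tau(G)+\bar{\tau(H)}=\tau(G+\bar H)\ge0.
\]
Hence $\tau(G)\ge\tau(H)$, and the case $G=H$ shows that $\tau(G)$ is invertible. So $\sigma_m$ is well defined and preserves order. The remaining statements follow from \eqref{eq:tau} and Proposition~\ref{prop:pi}.
\end{proof}

A form is a \emph{dicot} if in each follower either both players or neither can move. Dicots are infinitesimal in alternating play, so they are $1$-tame. For example, although $*$ has no inverse, $\tau(*)=\cg{\bar\Omega}{\Omega}$ has order two, and the taxed nim heaps obey nim addition.

To pass from the groups $\G_m$ to $\G$, we need two classical results. Consider a form $U>_00$, and let $J$ range over the forms $U^L$ and $U+U+\bar{U^R}$. If $G=_0n$ for an integer $n$, then the \emph{Norton product} $G\cdot U$ is the sum of $n$ copies of $U$, or of $-n$ copies of $\bar U$ if $n<0$. Otherwise
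\[
G\cdot U=\cg{G^L\cdot U+J}{G^R\cdot U+\bar J}.
\]

\begin{thm}[Norton; {\cite[Chapter~8]{BCG}, \cite[Section~6.2]{J1}}]\label{thm:norton}
Consider forms $G$, $H$ and $U>_00$. Then $(G+H)\cdot U=_0G\cdot U+H\cdot U$, and $G\cdot U\ge_0H\cdot U$ if and only if $G\ge_0H$.
\end{thm}

\begin{thm}[Moews, \cite{Moews}]\label{thm:moews}
Let $\D$ be the ring of dyadic rationals. The group $\G$ is isomorphic to a direct sum of countably many copies of $\D$ and countably many copies of $\D/\mathbb Z$.
\end{thm}

A \emph{halving chain} of $g\in\G$ is a sequence $g_0=g,g_1,g_2,\ldots$ with $2g_{j+1}=g_j$ for all $j$.

\begin{lem}[Tame Halving]\label{lem:halving}
Every $g\in\G$ has a halving chain that lies in a single group $\G_m$.
\end{lem}
\begin{proof}
Each element of $\G$ is a difference of two positive elements. So we may assume that $g$ is the value of a form $U>_00$. With $J$ as above, choose $m$ such that $U$ and all $J$ are $m$-tame and all $J\le_0m$. Put $U_j=2^{-j}\cdot U$, where $2^{-j}=\cg0{2^{-j+1}}$ for $j\ge1$. Thus
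\[
U_0=U,\qquad U_j=\cg J{U_{j-1}+\bar J}.
\]
By Theorem~\ref{thm:norton}, the values of these forms are a halving chain of $g$, and $0\le_0U_j\le_0U_{j-1}$. Therefore $J\le_0U_j+m$ and $U_{j-1}+\bar J\ge_0U_j-m$. By induction, the options of $U_j$ are $m$-tame, and hence so is $U_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\mathbb T$ be the torsion subgroup of $\G$. By Theorem~\ref{thm:moews}, $\mathbb T$ is a $2$-group and $\G/\mathbb T$ is a free $\D$-module. Let $B_1$ be a basis of the $\mathbb F_2$-vector space $\{g\in\G:2g=0\}$, and let $B_2\subset\G$ be a set of representatives of a $\D$-basis of $\G/\mathbb T$. For each $g\in B_1\cup B_2$, choose a halving chain by Lemma~\ref{lem:halving}. It generates a subgroup $\Gamma_g$, which is contained in some $\G_{m(g)}$. We claim that $\G$ is the direct sum of these subgroups.

If $g\in B_1$, then $g$ is the only element of order two in $\Gamma_g$. A nontrivial relation among these groups, multiplied by a suitable power of two, would be a nontrivial relation in $B_1$. So their sum is direct. If $x\in\mathbb T$ has order $2^{j+1}$, then $2^jx$ is a sum of elements of $B_1$. Hence $2^jx=2^jy$ for some $y\in\bigoplus_{g\in B_1}\Gamma_g$, and $x-y$ has smaller order than $x$. By induction, $\mathbb T=\bigoplus_{g\in B_1}\Gamma_g$. If $g\in B_2$, then the quotient map takes $\Gamma_g$ isomorphically onto the summand $\D(g+\mathbb T)$ of $\G/\mathbb T$. The claim follows.

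Let $\sigma$ be the homomorphism that agrees with $\sigma_{m(g)}$ on each $\Gamma_g$. By Theorem~\ref{thm:lift}, $\pi\sigma$ is the identity. The homomorphism $(g,Z)\mapsto\sigma(g)+Z$ from $\G\times\mathcal Z$ to $\M$ then has the inverse
\[
G\mapsto\big(\pi(G),\,G+\sigma(-\pi(G))\big).
\]

(ii) Let ${\uparrow}=\cg0*$, so that ${\uparrow}>_00$. A form that does not equal an integer in alternating play has options for both players. By induction, $G\cdot{\uparrow}$ is therefore a dicot for every form $G$. By Theorem~\ref{thm:norton}, the map $G\mapsto G\cdot{\uparrow}$ embeds $\G$ in $\G_1$ as a partially ordered group. Let $\iota$ be its composition with $\sigma_1$.
\end{proof}

\section{Invertible games of small birthday}\label{sec:small}

The birthday of a coupon grows with the total budget. We now show that some growth is unavoidable: the belief of \cite{KLRU2} is correct, up to equality, when the budget is exponentially large in the birthday.

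\begin{lem}\label{lem:gap}
Suppose that $G$ has birthday at most $h$, where $2^h\le K$. If $\hat t(G)=0$, then $G>0$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:rec} and induction on $j$, each threshold of a form of birthday at most $j$ is either $0$ or at least $\lfloor K/2^j\rfloor$. So no option of $G$ has threshold $1$. By (T1), $\hat t(G)=0$ gives $b(G)\le1$, and hence $b(G)=0$. Thus $G\ge0$, and $G\ne0$ because $\hat t(0)=K$.
\end{proof}

The next proof finds an invertible follower by running around a cycle. Arguments of this kind go back to Ettinger; see \cite[Lemma~3.6]{DY}.

\begin{thm}[Small Birthdays]\label{thm:small}
Suppose that $G$ is invertible and has birthday $\beta$, where $4^\beta\le\tb+1$. Then $G$ is equal to a number.
\end{thm}
\begin{proof}
We use induction on $\beta$. Call a proper follower $Y$ of $G$ \emph{high} if $\hat t(Y+\bar G)=0$, and \emph{low} if $\hat t(G+\bar Y)=0$. By Lemma~\ref{lem:gap}, high followers are $>G$ and low followers are $<G$. Note that, if a follower $Y$ satisfies $Y\ge G$, then $Y+\bar G\ge0$, and so every $Y^R$ is high.

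Let $x$ be the form whose Left options are the invertible low followers and whose Right options are the invertible high followers. By induction these options are equal to numbers, and each Left option is smaller than each Right option. By Lemmas~\ref{lem:option} and~\ref{lem:numbers}, $x$ is equal to a number. Replacing $G$ by $\bar G$ replaces $x$ by $\bar x$, so it suffices to show that $G\ge x$.

\smallskip\noindent
\textbf{Step 1.} Write $Y\succeq Z$ if $Y+\bar Z\ge0$. This relation is transitive and implies $Y\ge Z$, by Corollary~\ref{cor:tests}. Let $\mathcal T$ be the set of high followers that have no Left option $\ge G$. We show that each $Y\in\mathcal T$ satisfies $Y\succeq x^R$ for some $x^R$.

Since $\hat t(Y+\bar G)=0$, some Left option of $Y+\bar G$ is $\ge0$. It is not of the form $Y^L+\bar G$, so $Y\succeq G^R$ for some $G^R$, and $G^R$ is high. Choose a high follower $Z$ of least birthday with $Y\succeq Z$. Suppose that some $Z^L\ge G$. As $Y+\bar{Z^L}$ is a Right option of $Y+\bar Z\ge0$, it has a Left option $\ge0$. So some $Y^L\succeq Z^L$, or $Y\succeq Z^{LR}$ for some $Z^{LR}$. The first case gives $Y^L\ge G$, contrary to $Y\in\mathcal T$. In the second case $Z^{LR}$ is high, contrary to the choice of $Z$. Hence $Z\in\mathcal T$.

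Thus each $Y\in\mathcal T$ satisfies $Y\succeq Z$ for some $Z\in\mathcal T$. Since $\mathcal T$ is finite, iteration and transitivity give $Z'\in\mathcal T$ with $Y\succeq Z'\succeq Z'$. By Theorem~\ref{thm:conj}, $Z'$ is invertible, so it is a Right option of $x$.

\smallskip\noindent
\textbf{Step 2.} We prove, by induction on the follower $Y$ of $G$, that
\begin{enumerate}[(i)]
\item if $Y\ge G$, then $Y+\bar x\ge0$;
\item if $Y$ is high, then $\hat t(Y+\bar x)=0$.
\end{enumerate}
In (i), every $Y^R$ is high, so $\hat t(Y^R+\bar x)=0$ by induction. The other Right options satisfy $\hat t(Y+\bar{x^L})\le\hat t(G+\bar{x^L})=0$.

In (ii), we have $Y\ge G$, so (i) gives $b(Y+\bar x)=0$. If some $Y^L\ge G$, then $Y^L+\bar x\ge0$ by induction. Otherwise $Y\in\mathcal T$, and some $Y+\bar{x^R}\ge0$ by Step~1. In both cases $a(Y+\bar x)=0$, which proves (ii).

Taking $Y=G$ in (i) gives $G\ge x$.
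\end{proof}

\begin{cor}\label{cor:birthday}
Consider $\tb>0$, and let $\beta$ be the least birthday of an invertible form that is not equal to a number. Then
\[
\tfrac12\log_2(\tb+1)<\beta\le2\lceil\log_2(\tb+1)\rceil .
\]
\end{cor}
\begin{proof}
The lower bound is Theorem~\ref{thm:small}. The upper bound is the birthday of $\Omega_0$.
\end{proof}

\section{A nonzero idempotent}\label{sec:idem}

We turn to the other factor, $\mathcal Z$. We will construct a game $S$ that is negative because Right has a move that hurts Left only if the rest of the position equals $0$. Next to a non-invertible game, this never happens. The aim is to make $S$ itself non-invertible, in such a way that one copy of $S$ hides a second one. We begin with Right's move.

\begin{lem}\label{lem:faint}
There is a form $F$ with $\hat t(F)=1$ such that $\hat t(F+X)\le b(X)$ for every form $X$ that is not equal to $0$.
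\end{lem}
\begin{proof}
First, $t$ takes every value in $\{0,\ldots,K\}$. By (T4), $t$ and $\hat t$ have the same set of values, and it contains $0$ and $K$. If $t(G)=u<v=\hat t(H)$, then $\hat t(\cg GH)=\lfloor(u+v)/2\rfloor$, so this set has no gaps.

We construct forms $F_K,\ldots,F_1$ such that $\hat t(F_j)=j$ and
\begin{equation}\label{eq:faint}
\hat t(F_j+X)\le b(X)+j-1\qquad\text{whenever }X\ne0.
\end{equation}
Then $F=F_1$ is as required. Let $F_K=0$. If $b(X)\ge1$, then \eqref{eq:faint} is trivial. If $b(X)=0$ and $X\ne0$, then $X>0$, and $\hat t(X)\le K-1$ by Corollary~\ref{cor:tests}(i).

Given $F_{j+1}$, with $j\ge1$, choose a form $E$ with $t(E)=j-1$, and put $F_j=\cg E{F_{j+1}}$. Then $t(F_j)=\hat t(F_j)=j$. We claim that, for every form $X$,
\[
t(F_j+X)\le t(X)+j,\qquad\hat t(F_j+X)\le\hat t(X)+j.
\]
This is clear if $X$ is equal to $0$. Otherwise, induction on $X$ handles the moves in $X$, and \eqref{eq:faint} for $j+1$ handles the Right option $F_{j+1}+X$. We get
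\begin{equation}\label{eq:faintb}
a(F_j+X)\le a(X)+j,\qquad b(F_j+X)\le b(X)+j\qquad(X\ne0),
\end{equation}
and (T3) proves the claim.

Finally, Theorem~\ref{thm:comp}(iii) for $(E,0,X)$ gives $a(F_j+X)\le t(E+X)\le b(X)+j-1$. Together with the second inequality in \eqref{eq:faintb} and (T2), this proves \eqref{eq:faint}.
\end{proof}

Let $s=\cg1{-1}$ and $H=s+s$. Both forms are their own conjugates. Define
\[
Q=\cg H\nil,\quad P=\cg\nil Q,\quad V=\cg P\nil,\quad I=\cg{V-2}0,\quad S=\cg IF.
\]
We first show that the non-invertibility of $H$ passes along this chain.

\begin{lem}\label{lem:single}
Suppose that $G$ is invertible and has exactly one Left option $Y$, which is not invertible. Then some $Y^R$ satisfies $G+\bar{Y^R}\ge0$, and hence $Y^R\le G$. The conjugate statement holds for a unique Right option.
\end{lem}
\begin{proof}
The form $G+\bar Y$ is a Right option of $G+\bar G\ge0$, so it has a Left option $\ge0$. By Theorem~\ref{thm:conj} this is not $Y+\bar Y$. Hence it is some $G+\bar{Y^R}$.
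\end{proof}

\begin{lem}\label{lem:chain}
None of $V$, $I$ and $S$ is invertible. Moreover, $I\le0$ and $S<0$.
\end{lem}
\begin{proof}
Two Right moves lead from $H+1$ to a game equal to $-1$, and $\hat t(-1)=K\ge2$. By \eqref{eq:test}, $H\not\ge-1$, and so $H\not\ge0$. By Theorem~\ref{thm:conj}, $s$ is not invertible, and therefore neither is $H$. By (T4), $\hat t(V)=t(P)=\hat t(Q)=t(H)\ge1$. Considering Right's move in $s$, we get
\begin{equation}\label{eq:switch}
Q+s+1\not\ge0,\qquad V+s+1\not\ge0.
\end{equation}
We now apply Lemma~\ref{lem:single} to each form in turn.

\emph{The form $Q$.} Every Right option of $H$ has conjugate $s+1$. By \eqref{eq:switch}, $Q$ is not invertible.

\emph{The form $P$.} The only Right option of $P+1$ is $Q+1$, which has no Right option and has the Left option $Q\ge0$. Hence $P\ge-1$. So the only Left option $H$ of $Q$ is not $\ge P$, and $P$ is not invertible.

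\emph{The form $V$.} If $V$ were invertible, then $V+\bar Q\ge0$, and its Right option $V+H$ would have a Left option $\ge0$. But these options are $P+H\le H$ and $V+s+1$.

\emph{The form $I$.} We have $H=_00$, $Q=_01$, $P=_00$, $V=_01$ and $I=_0-1/2$. The form $V-2$ is not invertible, and its only Right option is $V-1=_00$. By Proposition~\ref{prop:pi}, $V-1\not\le I$, so $I$ is not invertible. Next, $P\le0$ gives $V\le1$, by Lemma~\ref{lem:option}. Therefore $a(I)=t(V-2)\ge t(-1)=K$. Also $b(I)=K$, so $t(I)=\hat t(I)=K$, and $I\le0$.

\emph{The form $S$.} We have $a(S)=K$ and $b(S)=1$. So $\hat t(S)=K$ and $t(S)=1$, which means that $S<0$. The only Right option of $I$ is $0\not\le S$, so $S$ is not invertible.
\end{proof}

\begin{thm}[A Nonzero Idempotent]\label{thm:idem}
Consider any total budget $\tb>0$. Then $S+S=S$ and $S<0$.
\end{thm}
\begin{proof}
Since $S<0$, we have $Z+S\le Z$ for all $Z$. We prove $Z+S\ge Z$ for $Z=V,I,S$ in turn, by Lemma~\ref{lem:option}. In each case $Z$ is not invertible, so $Z+X\ne0$ for every $X$. Lemma~\ref{lem:faint} gives $\hat t(Z+F+X)\le b(Z+X)$, which is the condition for the Right option $Z+F$. It remains to treat the options $Z^L$ and $Z^R+S$.

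\smallskip\noindent
\textbf{Case 1:} $Z=V$. Here $V$ has no Right option, and its only Left option is $P$. Since $V+I$ is a Left option of $V+S$, it suffices to show that $V+I\ge P$. Lemma~\ref{lem:option} gives $I\ge-1$, so it is enough to show $V-1\ge P$.

We use Lemma~\ref{lem:option} again. The form $P$ has no Left option, and the only Right option of $V-1$ is $V$. For every $X$ we have $a(V+X)\le t(P+X)\le b(P+X)$. Also $b(V+X)\le b(P+X)$, because Right can move only in $X$ and $V\ge0\ge P$. By (T2), $\hat t(V+X)\le b(P+X)$, as required.

\smallskip\noindent
\textbf{Case 2:} $Z=I$. By Case~1, the Left option $V-2+S$ of $I+S$ equals the Left option $V-2$ of $I$. The remaining Right option of $I+S$ is $S$. For every $X$ we have $a(S+X)\le t(I+X)\le b(I+X)$. By Theorem~\ref{thm:comp}(i) for $(S,0,X)$,
\[
b(S+X)\le b(X)+1\le b(I+X)+1.
\]
The last step holds because $I\le0$ gives $\hat t(X^R)\le\hat t(I+X^R)$ for every $X^R$. By (T2), $\hat t(S+X)\le b(I+X)$.

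\smallskip\noindent
\textbf{Case 3:} $Z=S$. By Case~2, the Left option $I+S$ of $S+S$ equals the Left option $I$ of $S$. The only Right option of $S+S$ is $S+F$, which has been treated.
\end{proof}

This refutes the idempotent conjecture of \cite{KLRU2}, and it answers their question of whether a non-invertible game can have a non-trivial identity. In particular, when $\tb>0$, the monoid $\M$ is not cancellative and does not embed in any group.

\section{Open problems}\label{sec:open}

On each $\G_m$, Theorem~\ref{thm:lift} gives one map that preserves both the order and the alternating value. On all of $\G$, the Main Theorem achieves these by two different maps.

\begin{problem}
Consider $\tb>0$. Can the homomorphism $\sigma$ in Theorem~\ref{thm:main} be chosen to preserve order?
\end{problem}

By Theorem~\ref{thm:main}, $\Inv\cong\G\times(\Inv\cap\mathcal Z)$. The second factor contains the coupons, but we have not determined its structure.

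\begin{problem}
Is every element of $\Inv$ divisible by two? Is there a nonzero element of odd order? Is $\Inv$ isomorphic to $\G$ as an abstract group?
\end{problem}

The bounds in Corollary~\ref{cor:birthday} differ asymptotically by a factor of four.

\begin{problem}
Does $\beta/\log_2\tb$ have a limit as $\tb\to\infty$, and if so, what is it?
\end{problem}

Sums and conjugates of idempotents are idempotents, so Theorem~\ref{thm:idem} also yields $\bar S$ and $S+\bar S$.

\begin{problem}
Describe all idempotents of $\M$. Are there infinitely many for a fixed $\tb>0$?
\end{problem}

\end{document}
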